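\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Mg}{\overline{\mathcal{M}}_g}
\newcommand{\AO}{\mathcal{A}_\Omega}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{\begin{trivlist}\item[]{\emph{Proof.}}}{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{On Failure of the Alternating Projection Method\\ for Matrix Completion with an Overestimated Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating projection method for matrix completion needs a guess $g$ of the rank, and a natural response to its stalling is to raise the guess. We study how far the guess must be raised. Let each entry of an $n\times n$ matrix be observed independently with probability $p\le 1/2$, where $np/\log n\to\infty$. With high probability, the least guess that removes all spurious local minimizers of the residual, for all rank one matrices of incoherence at most a fixed $\mu>1$, lies between $(1-1/\mu-o(1))np$ and $(1+o(1))np$. The minimizers that we construct trap the method from an open set of initial guesses. The matrices in this lower bound have zero rows and columns. They may depend on the sampling pattern, but can be fixed in advance when $p\ge n^{-1/2+\delta}$. In that range of $p$ we also treat every rank one matrix without zero entries: for every $g\le c_\delta np/\log n$, the iterates diverge to infinity from an open set of initial guesses.
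\end{abstract}

\section{Introduction}
In the matrix completion problem one knows the entries of a low rank matrix $M\in\R^{n\times n}$ on a set $\Omega$ of $m$ positions and wishes to find the others. Let $P_\Omega$ set the entries outside $\Omega$ to zero, and let $\Mg$ be the set of real matrices of rank at most $g$. Many algorithms start from a guess $g$ of the rank and try to solve
\begin{equation}\label{ls}
\min_{Y\in\Mg} f(Y),\qquad f(Y)=\norm{P_\Omega(Y-M)}^2,
\end{equation}
where $\norm{\cdot}$ is the Frobenius norm. One of the simplest is the alternating projection (AP) algorithm, which in turn truncates a singular value decomposition and restores the known entries.

For a correct guess, local linear convergence under a transversality condition was proved in [Lai and Varghese, 2017\cite{LV}]. See [Vu, Chunikhina and Raich, 2021\cite{VCR}] for the exact local rate and [Bellavia, Rebegoldi and Silei, 2025\cite{BRS}] for an inexact version. Incorrect guesses are also studied in \cite{LV}. There, bounded iterates are shown to have cluster points $X^\star$ and $Y^\star$ that agree outside $\Omega$, the first fitting the data and the second having rank at most $g$. Lai and Varghese propose to raise $g$ whenever $X^\star\ne Y^\star$, and they regard as reasonable the guesses with
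\begin{equation}\label{count}
2ng-g^2<m.
\end{equation}

Raising the rank does help in related problems. For a smooth strongly convex function of a positive semidefinite matrix, overestimating the rank by a factor that depends only on the condition number of the function removes all spurious local minimizers [Zhang, 2022\cite{Z}]. Limits to this effect for semidefinite programs are given in [Waldspurger and Waters, 2020\cite{WW}] and [O'Carroll, Srinivas and Vijayaraghavan, 2022\cite{OSV}].

For symmetric matrix completion, spurious local minimizers are excluded in [Ge, Lee and Ma, 2016\cite{GLM}] with the correct rank and a regularizer. Gradient descent from a small initial guess tolerates an overestimated rank [Ma and Fattahi, 2024\cite{MF}]. In the negative direction, specially designed patterns with exponentially many spurious local minimizers appear in [Yalcin, Zhang, Lavaei and Sojoudi, 2021\cite{YZLS}]. Barriers, unattained infima and divergent iterates are discussed in [Dai, Milenkovic and Kerman, 2011\cite{DMK}], [Gillis and Glineur, 2011\cite{GG}] and [Tanner, Thompson and Vary, 2018\cite{TTV}]. We know of no earlier result that determines how large the guess in (\ref{ls}) has to be under random sampling.

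The purpose of this paper is to show that it has to be nearly the number $np$ of known entries in a column, even when $M$ has rank one. Here each entry is observed independently with probability $p\le1/2$, and $np/\log n\to\infty$. For fixed $\varepsilon,\delta>0$ and $\mu>1$, the following hold with probability tending to one.
\begin{enumerate}
\item If $g\ge(1+\varepsilon)np$, then every local minimizer of (\ref{ls}) has zero residual, whatever $M$ is (Theorem~\ref{upper}). This is the easy direction.
\item There is a rank one matrix $M$ of incoherence at most $\mu$ for which (\ref{ls}) has a spurious local minimizer at \emph{every} guess $g\le(1-1/\mu-\varepsilon)np$. From an open set of initial guesses the AP algorithm converges to a pair $X^\star\neq Y^\star$ (Theorem~\ref{main} and Corollary~\ref{threshold}). The matrix $M$ has zero rows and columns. In general its support depends on $\Omega$, but it can be fixed in advance if $p\ge n^{-1/2+\delta}$.
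\item If $p\ge n^{-1/2+\delta}$, then for \emph{every} rank one matrix without zero entries and every $g\le c_\delta np/\log n$, the iterates tend to infinity from an open set of initial guesses. Their residual stays bounded away from zero (Theorem~\ref{main2}).
\end{enumerate}
The range (\ref{count}) ends at $(1+o(1))np/(1+\sqrt{1-p})<0.59\,np$. Thus the second result covers the whole of this range already for $\mu=3$. For large $\mu$ and small $p$ it reaches almost twice as far.

Both constructions use up the guessed rank on large rank one matrices supported on unobserved rectangles. The difficulty is to prevent these components from being diverted to fit the data. For this we need a typical row or column to have a known entry opposite every rectangle, which calls for sides longer than $\log(np)/\lambda$, where $\lambda=-\log(1-p)$. Unobserved rectangles exist up to almost twice that size. Letting them overlap and applying Hall's theorem gives the leading constant in the second result.

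The paper is organized as follows. In \S2 we prove the upper bound and two deterministic criteria for failure. In \S3 we verify the criteria for random patterns. We close in \S4 with remarks and an open problem.

\section{The Alternating Projection Algorithm with a Guessed Rank}
Let $\AO=\{X: P_\Omega(X-M)=0\}$, and let $P_g(X)$ be a best approximation of $X$ from $\Mg$, with ties broken arbitrarily.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} Choose an initial guess $X_0\in\R^{n\times n}$. For $k=0,1,2,\dots$:\\
\hspace*{2em}\textbf{Step 1:} $Y_k=P_g(X_k)$;\\
\hspace*{2em}\textbf{Step 2:} $X_{k+1}=Y_k-P_\Omega(Y_k-M)$.}}
\medskip

Suppose that $\operatorname{rank}(M)\le g$, so that the minimum in (\ref{ls}) is zero. A local minimizer of $f$ on $\Mg$ is \emph{spurious} if $f>0$ there. A \emph{spurious valley} is a connected component of a set $\{Y\in\Mg:f(Y)<c\}$ on which $\inf f>0$.

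We write $\Omega_i=\{j:(i,j)\in\Omega\}$ and $\Omega^j=\{i:(i,j)\in\Omega\}$. For a set $I$ of rows and a set $J$ of columns, $\Omega[I,J]$ is the bipartite graph with sides $I,J$ and edge set $\Omega\cap(I\times J)$. The rectangle $I\times J$ is \emph{empty} if this graph has no edge. Rectangles are \emph{disjoint} if no two of them share a row or a column. Finally, $A_I$ denotes the submatrix of $A$ formed by the rows in $I$.

We first recall the descent properties of the algorithm (cf.\ \cite[\S2.2]{LV}).

\begin{lemma}\label{descent}
The sequence $f(Y_k)$ is nonincreasing, and $\norm{Y_{k+1}-Y_k}\le2\sqrt{f(Y_k)}$. For $k\ge1$,
\begin{equation}\label{dec}
\norm{X_k-Y_k}^2-\norm{X_{k+1}-Y_{k+1}}^2\ge\norm{X_{k+1}-X_k}^2 .
\end{equation}
Every cluster point of $(Y_k)$ of rank $g$ is a critical point of $f$ on the manifold of rank $g$ matrices.
\end{lemma}
\begin{proof}
The definitions of the two projections give
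\[
f(Y_{k+1})\le\norm{X_{k+1}-Y_{k+1}}^2\le\norm{X_{k+1}-Y_k}^2=f(Y_k),
\]
and $\norm{X_k-Y_k}^2=f(Y_k)+\norm{X_{k+1}-X_k}^2$ for $k\ge1$. The first three assertions follow, and $X_{k+1}-X_k\to0$. The matrix
\[
X_k-Y_k=(X_k-X_{k+1})-P_\Omega(Y_k-M)
\]
satisfies $(X_k-Y_k)Y_k^\top=0$ and $Y_k^\top(X_k-Y_k)=0$. At a cluster point $Y$, the matrix $P_\Omega(Y-M)$ is therefore orthogonal to all matrices $AY+YB$. These form the tangent space at $Y$.
\end{proof}

\subsection{The Case of a Large Guess}
Let $\Delta=\max_j|\Omega^j|$. The two arguments below are familiar from the study of neural networks; see [Laurent and von Brecht, 2018\cite{LB}] and [Venturi, Bandeira and Bruna, 2019\cite{VBB}].

\begin{theorem}\label{upper}
Let $M$ and $\Omega$ be arbitrary, and let $g\ge\Delta$. Then $f$ vanishes at each of its local minimizers on $\Mg$. Moreover, each connected component of a set $\{Y\in\Mg:f(Y)<c\}$ contains a zero of $f$.
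\end{theorem}
\begin{proof}
Let $Y=AB^\top$ be a local minimizer, with $A,B\in\R^{n\times g}$, and put $R=P_\Omega(Y-M)$. The pair $(A,B)$ locally minimizes $f(AB^\top)$, so $A^\top R=0$ and $RB=0$.

Suppose that $Re_j\ne0$. Then the rows of $A_{\Omega^j}$ are linearly dependent. There are at most $g$ of them, so $A_{\Omega^j}z=0$ for some $z\ne0$. Replacing $B$ by $B+te_jz^\top$ does not change $R$. For small $t\neq0$ the new pair is therefore again a local minimizer. Hence $R(B+te_jz^\top)=0$, which gives the contradiction $Re_jz^\top=0$.

Next let $f(AB^\top)<c$. Staying in this sublevel set, move $A$ along a short segment to a matrix $A'$ for which every $A'_{\Omega^j}$ has independent rows. There is then a $B'$ with $f(A'B'^\top)=0$, and the residual decreases along the segment from $B$ to $B'$.
\end{proof}

\subsection{Convergence of Algorithm 1 to a Spurious Local Minimizer}
We need the stability of local minimizers, which follows from the argument of [Absil, Mahony and Andrews, 2005\cite{AMA}]. It rests on the \L{}ojasiewicz inequality: if $\varphi$ is real analytic near $x_0$, then there are $C>0$ and $\vartheta\in(0,1)$ with $|\varphi(x)-\varphi(x_0)|^\vartheta\le C\norm{\nabla\varphi(x)}$ near $x_0$.

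\begin{lemma}\label{stable}
Let $\bar X\in\AO$ satisfy $\sigma_g(\bar X)>\sigma_{g+1}(\bar X)$, and suppose that it locally minimizes $\varphi(X)=\norm{X-P_g(X)}^2$ on $\AO$. Let $\mathcal U$ be a neighborhood of $\bar X$. For every $X_0$ close enough to $\bar X$, the iterates $X_k$ converge to a fixed point $X^\star\in\mathcal U$ with $\varphi(X^\star)=\varphi(\bar X)$.
\end{lemma}
\begin{proof}
By the gap between the singular values, $P_g$ and $\varphi$ are analytic near $\bar X$. On $\AO$ the iteration reads $X_{k+1}=X_k-\frac12\nabla\varphi(X_k)$, with the gradient taken in $\AO$. In particular, it fixes $\bar X$.

Choose a closed ball $\mathcal B\subset\mathcal U\cap\AO$ about $\bar X$ on which $\varphi$ is analytic, $\varphi\ge\varphi(\bar X)$, and the \L{}ojasiewicz inequality holds. Choose a smaller ball $\mathcal B'$ that one step maps into $\mathcal B$. Put $e_k=\varphi(X_k)-\varphi(\bar X)$. If $k\ge1$, $X_k\in\mathcal B'$ and $e_k>0$, then concavity and (\ref{dec}) give
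\[
e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)e_k^{-\vartheta}(e_k-e_{k+1})\ge\frac{1-\vartheta}{2C}\norm{X_{k+1}-X_k}.
\]
If instead $e_k=0$, then $X_k$ is fixed. So the path from $X_1$, up to and including a first exit from $\mathcal B'$, has length at most $2Ce_1^{1-\vartheta}/(1-\vartheta)$. When $X_0$, and hence $X_1$, is close enough to $\bar X$, no exit occurs and the sequence converges. At the limit $\nabla\varphi=0$, and the \L{}ojasiewicz inequality gives $\varphi=\varphi(\bar X)$.
\end{proof}

We can now state the first criterion for failure.

\begin{theorem}\label{crit1}
Let $M$ vanish outside $S\times S'$, and let $P_\Omega(M)\ne0$. Let $I_s\times J_s$, $1\le s\le g$, be empty rectangles, possibly overlapping, with $I_s\cap S=\emptyset$ and $J_s\cap S'=\emptyset$. Assume that
\begin{itemize}
\item for each $i\in S$, the sets $J_1\cap\Omega_i,\dots,J_g\cap\Omega_i$ have distinct representatives;
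\item for each $j\in S'$, the sets $I_1\cap\Omega^j,\dots,I_g\cap\Omega^j$ have distinct representatives.
\end{itemize}
Then $f$ has a local minimizer on $\Mg$ with value $\norm{P_\Omega(M)}^2$. For a nonempty open set of $X_0$, Algorithm~1 converges to a pair with $X^\star-Y^\star=P_\Omega(M)$, and $Y^\star$ vanishes on the rows in $S$ and the columns in $S'$.
\end{theorem}
\begin{proof}
Let $U,V\in\R^{n\times g}$ have their $s$th columns supported on $I_s$ and $J_s$ respectively, with algebraically independent entries there. Then $P_\Omega(UV^\top)=0$, $U_S=0$ and $V_{S'}=0$.

A system of distinct representatives gives a monomial that occurs in a $g\times g$ minor. Hence $V_{\Omega_i\setminus S'}$ for $i\in S$ and $U_{\Omega^j\setminus S}$ for $j\in S'$ all have rank $g$. Let $2\kappa>0$ be a lower bound for their $g$th singular values. Choose $\tau$ so large that
\[
\tau\kappa^2>\norm{P_\Omega(M)}\quad\hbox{and}\quad \tau\sigma_g(UV^\top)>\norm{P_\Omega(M)},
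\]
and put $\bar Y=\tau UV^\top$.

Since $U$ and $V$ have rank $g$, every $Y\in\Mg$ near $\bar Y$ can be written as $AB^\top$ with $(A,B)$ near $(\sqrt\tau U,\sqrt\tau V)$. Keep in $f(Y)$ only the entries whose row is in $S$ or whose column is in $S'$. The data vanish outside $S\times S'$, so
\begin{align}
f(Y)&\ge\tau\kappa^2\big(\norm{A_S}^2+\norm{B_{S'}}^2\big)+\norm{P_\Omega(M)}^2-2\norm{P_\Omega(M)}\,\norm{A_S}\,\norm{B_{S'}}\notag\\
&\ge\norm{P_\Omega(M)}^2+\big(\tau\kappa^2-\norm{P_\Omega(M)}\big)\big(\norm{A_S}^2+\norm{B_{S'}}^2\big).\label{locmin}
\end{align}
As $f(\bar Y)=\norm{P_\Omega(M)}^2$, the matrix $\bar Y$ is a local minimizer.

Put $\bar X=\bar Y+P_\Omega(M)\in\AO$. The two summands occupy different rows and different columns. By the choice of $\tau$, we have $\sigma_g(\bar X)>\sigma_{g+1}(\bar X)$ and $P_g(\bar X)=\bar Y$. For $X\in\AO$ near $\bar X$,
\[
\varphi(X)\ge f(P_g(X))\ge f(\bar Y)=\varphi(\bar X).
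\]
Lemma~\ref{stable} now gives limits $X^\star$ and $Y^\star=P_g(X^\star)$ near $\bar X$ and $\bar Y$, with $f(Y^\star)=\varphi(X^\star)=\norm{P_\Omega(M)}^2$. By (\ref{locmin}), $Y^\star$ vanishes on the rows in $S$ and the columns in $S'$. The block $S\times S'$ then accounts for all of $f(Y^\star)$. So $P_\Omega(Y^\star)=0$ and $X^\star-Y^\star=P_\Omega(M)$.
\end{proof}

\subsection{Divergence of Algorithm 1 in a Spurious Valley}
When $M$ has no zero entry, the weights of the rectangles affect the residual. If all the weights have the wrong sign, the residual is lowered by making them larger. This leads to the second criterion.

\begin{theorem}\label{crit2}
Let the rows and the columns be partitioned into nonempty sets $I_0,\dots,I_g$ and $J_0,\dots,J_g$. Assume that $I_s\times J_s$ is empty for $s\ge1$, that $I_0\times J_0$ is not empty, and that $\Omega[I_s,J_t]$ is connected whenever $s\neq t$. Let $M$ be a rank one matrix without zero entries. Then $f$ has a spurious valley in $\Mg$. For a nonempty open set of $X_0$, we have $\norm{Y_k}\to\infty$, and every $Y_k$ has the sign opposite to $M$ at every position of $I_0\times J_0$.
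\end{theorem}
\begin{proof}
Put
\[
\Omega_*=\Omega\cap(I_0\times J_0),\qquad f_*=\sum_{(i,j)\in\Omega_*}M_{ij}^2>0,\qquad \rho=3\sqrt{f_*}\big/\min_{i,j}|M_{ij}|.
\]
Constants in this proof may depend on $M$, $\Omega$ and the partitions. To $Y\in\Mg$ we associate $W=(Y_{ij}/M_{ij})$. It has the same rank as $Y$, and $f(Y)=\sum_\Omega M_{ij}^2(W_{ij}-1)^2$.

\emph{Step 1: coordinates.} For $1\le s\le g$ fix $i_s\in I_s$ and $j_s\in J_s$, and let $G=(W_{i_sj_t})_{s,t=1}^g$. We consider matrices for which all $\tau_s:=-G_{ss}$ are positive. Put $\Gamma=\operatorname{diag}(1/\tau_s)$, $\gamma=\sum_s1/\tau_s$, and, for $1\le s\le g$,
\[
x_i=\frac{W_{ij_s}}{G_{ss}}\ \ (i\in I_s),\qquad y_j=\frac{W_{i_sj}}{G_{ss}}\ \ (j\in J_s),
\]
\[
a_{is}=W_{ij_s}\ \ (i\notin I_s),\qquad b_{sj}=W_{i_sj}\ \ (j\notin J_s).
\]
Let $\xi$ be the vector of all these numbers $x,y,a,b$. They are subject only to $x_{i_s}=y_{j_s}=1$ and $a_{i_st}=b_{sj_t}=G_{st}$ for $s\ne t$. Let $\mathcal K$ be the compact set of such $\xi$ in which every $x,y$ is within $1/2$ of $1$ and every $a,b$ is within $\rho+1$ of $1$.

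Let $G'$ be the off-diagonal part of $G$. For $\xi\in\mathcal K$ and small $\gamma$,
\begin{equation}\label{Ginv}
G^{-1}=-(I-\Gamma G')^{-1}\Gamma=-\Gamma+O(\gamma^2).
\end{equation}
So $(\tau,\xi)$ determines exactly one matrix in $\Mg$, namely $W_{ij}=(W_{ij_t})_t\,G^{-1}\,(W_{i_sj})_s$.

For $i\in I_s$ with $s\ge1$, write the row vector $(W_{ij_t})_t$ as $x_ie_s^\top G+\mathbf r_i$. For $i\in I_0$, let $\mathbf r_i$ be this vector itself. Define column vectors $\mathbf c_j$ in the same way. The vectors $\mathbf r_i$ and $\mathbf c_j$ are polynomial in $\xi$ and do not involve $\tau$. Outside the blocks $I_s\times J_s$ with $s\ge1$, multiplying out gives
\begin{equation}\label{expand}
W_{ij}=L_{ij}(\xi)+\mathbf r_iG^{-1}\mathbf c_j,
\end{equation}
where, for $i\in I_s$ and $j\in J_t$,
\[
L_{ij}(\xi)=\begin{cases}
x_ib_{sj}+a_{it}y_j-x_iG_{st}y_j, & s,t\ge1,\ s\ne t,\\
x_ib_{sj}, & s\ge1,\ t=0,\\
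a_{it}y_j, & s=0,\ t\ge1,\\
0, & s=t=0.
\end{cases}
\]
Therefore, uniformly for $\xi\in\mathcal K$,
\begin{equation}\label{energy}
f=f_*+F(\xi)+O(\gamma),\qquad F(\xi)=\sum_{(i,j)\in\Omega\setminus\Omega_*}M_{ij}^2\big(L_{ij}(\xi)-1\big)^2 .
\end{equation}

\emph{Step 2: $F$ vanishes only at the all-ones vector $\mathbf 1$.} Clearly $F(\mathbf 1)=0$. Suppose that $F(\xi)=0$. Then $x_ib_{sj}=1$ on the edges of the connected graph $\Omega[I_s,J_0]$. Since $x_{i_s}=1$, all $x_i$ and all $b_{sj}$ with $j\in J_0$ equal $1$. Likewise all $y_j$ and all $a_{it}$ with $i\in I_0$ equal $1$.

For distinct $s,t\ge1$ we now have $b_{sj}+a_{it}=1+G_{st}$ on the edges of the connected graph $\Omega[I_s,J_t]$. So $a_{it}$ is constant for $i\in I_s$, and $b_{sj}$ is constant for $j\in J_t$. Taking $i=i_s$ and $j=j_t$ shows that both constants equal $G_{st}$. Hence $G_{st}=1$, and $\xi=\mathbf 1$.

By compactness, $F\ge c_1>0$ on $\{\xi\in\mathcal K:\norm{\xi-\mathbf 1}_\infty\ge1/4\}$.

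\emph{Step 3: the valley.} If $\norm{\xi-\mathbf 1}_\infty<1/4$ and $\gamma$ is small, then (\ref{Ginv}) and (\ref{expand}) give
\begin{equation}\label{sign}
W_{ij}=-\sum_s\frac{a_{is}b_{sj}}{\tau_s}+O(\gamma^2)\le-\frac\gamma2\ \hbox{ on } I_0\times J_0,\qquad\hbox{and so}\qquad f\ge f_*(1+\gamma).
\end{equation}
For a small $\gamma_0\in(0,1)$ define
\[
\mathcal V=\big\{Y\in\Mg:\ \hbox{all }\tau_s>0,\ \ \gamma<\gamma_0,\ \ \norm{\xi-\mathbf 1}_\infty<1/4,\ \ f(Y)<f_*(1+\gamma_0)\big\}.
\]
This set is open in $\Mg$ and consists of matrices of rank $g$. It is nonempty, by (\ref{energy}) with $\xi=\mathbf 1$ and $\gamma\to0$. We claim that
\begin{equation}\label{nojump}
Y\in\mathcal V,\ \ \tilde Y\in\Mg,\ \ \norm{\tilde Y-Y}\le3\sqrt{f_*},\ \ f(\tilde Y)<f_*(1+\gamma_0)\quad\Longrightarrow\quad\tilde Y\in\mathcal V .
\end{equation}
Indeed, each entry of $W$ changes by at most $\rho$. If $\rho\gamma_0\le1/20$, then $\tilde\tau_s\ge\tau_s/2$, and each $x_i$ and $y_j$ changes by at most $5\rho\gamma_0\le1/4$. Thus $\tilde\gamma\le2\gamma_0$ and $\tilde\xi\in\mathcal K$. By (\ref{energy}), $F(\tilde\xi)=O(\gamma_0)<c_1$, so $\norm{\tilde\xi-\mathbf 1}_\infty<1/4$. Then (\ref{sign}) gives $\tilde\gamma<\gamma_0$, which proves the claim.

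By (\ref{nojump}), $\mathcal V$ is a union of components of $\{f<f_*(1+\gamma_0)\}$. By (\ref{sign}), each of them is a spurious valley. If $X_0$ is close to a point of $\mathcal V$, then $Y_0\in\mathcal V$. Lemma~\ref{descent} and (\ref{nojump}) then keep every $Y_k$ in $\mathcal V$, and (\ref{sign}) gives the assertion about signs.

\emph{Step 4: divergence.} Given a point of $\mathcal V$, keep $\xi$ fixed, replace $\Gamma$ by $\theta\Gamma$, and differentiate at $\theta=1$. By the first equality in (\ref{Ginv}), the derivative of $G^{-1}$ is $-\Gamma+O(\gamma^2)$. So the derivative of $W_{ij}$ is $O(\gamma)$ on $\Omega$, and it is at most $-\gamma/2$ on $\Omega_*$.

On $\Omega_*$ we have $W_{ij}-1\le-1$. The other known entries therefore contribute at most $f_*\gamma_0$ to $f$. By the Cauchy--Schwarz inequality,
\[
\frac{df}{d\theta}\ge f_*\gamma-O(\sqrt{\gamma_0}\,\gamma)>0
\]
when $\gamma_0$ is small. Thus $\mathcal V$ contains no critical point. A cluster point of $(Y_k)$ would lie in $\mathcal V$ by (\ref{nojump}), and it would be critical by Lemma~\ref{descent}. Hence $\norm{Y_k}\to\infty$.
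\end{proof}

\begin{example}\rm
Let $1\le g\le n-1$, and let the only missing positions be $(1,1),\dots,(g,g)$. Theorem~\ref{crit2} applies with $I_s=J_s=\{s\}$, although the rank one completion is unique. For $g=1$, a single missing entry already allows divergence. For $g=n-1$ we have $g=\Delta-1$, so the hypothesis $g\ge\Delta$ in Theorem~\ref{upper} cannot be weakened by one.
\end{example}

\section{The Alternating Projection Algorithm for Random Patterns}
From now on each position belongs to $\Omega$ independently with probability $p\le1/2$. We put $d=np$ and $\lambda=-\log(1-p)$, so that $p\le\lambda<2p\le1$. ``With high probability'' means with probability tending to one as $n\to\infty$.

Besides Hall's marriage theorem and the Chernoff bound, we use two results from [Alon and Spencer, 2008\cite{AS}, Theorem 7.7.1 and \S6.3].
\begin{itemize}
\item \emph{Talagrand's inequality.} Let $\Phi$ be an integer valued function of independent random variables that changes by at most $1$ when one variable is changed. Suppose that, for each positive integer $b$, whenever $\Phi\ge b$ the values of some $b$ variables already guarantee it. Then $\PP(\Phi\le b-t\sqrt b)\,\PP(\Phi\ge b)\le e^{-t^2/4}$ for all $t>0$.
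\item \emph{Harris's inequality.} For independent Bernoulli variables, conditioning on an increasing event does not raise the probability of a decreasing event.
\end{itemize}

\subsection{Existence of Large Empty Rectangles}
The next lemma is a bipartite relative of the results on independent sets and colorings in [Frieze, 1990\cite{F}] and [\L{}uczak, 1991\cite{L}]. We follow Frieze's idea of combining a weak second moment bound with concentration.

\begin{lemma}\label{pack}
For each $a\in(1,2)$ there are $c,D_0>0$ with the following property. Consider a random $N\times N$ pattern with $D=Np\ge D_0$, and let $k$ be an integer with $\log D\le\lambda k\le a\log D$. With probability at least $1-e^{-cN}$, there are at least $cN/k$ disjoint empty $k\times k$ rectangles.
\end{lemma}
\begin{proof}
Choose $\eta\in(0,1)$ with $a':=(1+2\eta)a<2$. For a constant $\theta\le1/2$ to be fixed below, put
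\[
K=\lceil(1+\eta)k\rceil,\qquad T=\lfloor\theta N/K\rfloor,\qquad b=TK.
\]
For large $D$ we have $\lambda K\le a'\log D$, $K/N\le2\log D/D$ and $\theta N/2\le b\le\theta N$.

Let $Z$ count the sequences of $T$ disjoint empty $K\times K$ rectangles. Fix one sequence $(I'_t\times J'_t)$ of disjoint $K\times K$ rectangles, and choose another, $(I_s\times J_s)$, uniformly at random. Put $\alpha_{st}=|I_s\cap I'_t|$ and $\alpha'_{st}=|J_s\cap J'_t|$. The arrays $\alpha$ and $\alpha'$ are independent and have the same law, so
\[
\frac{\EE Z^2}{(\EE Z)^2}=\EE\exp\Big(\lambda\sum_{s,t}\alpha_{st}\alpha'_{st}\Big)\le\Big(\EE\prod_{s,t}e^{\lambda\alpha_{st}^2/2}\Big)^2 .
\]
For any integers $j_{st}\ge0$,
\[
\EE\prod_{s,t}\binom{\alpha_{st}}{j_{st}}\le\prod_{s,t}\binom K{j_{st}}\Big(\frac{2K}N\Big)^{j_{st}} .
\]
To see this, choose $j_{st}$ rows of $I'_t$ that are to lie in $I_s$. Only disjoint choices contribute, and they involve at most $b\le N/2$ rows. Given the places of the earlier rows, each falls in its prescribed set with probability at most $2K/N$. Using $e^{\lambda\alpha^2/2}\le\sum_{j=0}^Ke^{\lambda j^2/2}\binom\alpha j$, we obtain
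\[
\frac{\EE Z^2}{(\EE Z)^2}\le\sigma^{2T^2},\qquad \sigma=\sum_{j=0}^K\frac1{j!}\Big(\frac{2K^2}N\Big)^je^{\lambda j^2/2}.
\]

Put $\kappa=(2-a')/4$ and $A=2/\kappa$. The terms of $\sigma$ with $j\le A/\lambda$ add up to at most $\exp(2e^{A/2}K^2/N)$. Each other term is at most $t_j^j$, where $t_j=2eK^2e^{\lambda j/2}/(jN)$. The function $\log t_j$ is convex in the real variable $j$, and
\[
t_{A/\lambda}=O(D^{-1}\log^2D),\qquad t_K=O(D^{-2\kappa}\log D).
\]
So $t_j\le D^{-\kappa}$ for $A/\lambda<j\le K$ when $D$ is large. Since $j>A$ there, these terms add up to at most $2D^{-2}\le 1/(2D)\le K^2/N$. Hence $\sigma\le\exp(CK^2/N)$ with $C=2e^{A/2}+1$, and
\[
\PP(Z>0)\ge(\EE Z)^2/\EE Z^2\ge e^{-2Cb^2/N}\ge e^{-2C\theta b}.
\]

Let $\Phi$ be the maximum of $\sum_s|I_s|$ over all sequences of $T$ disjoint empty rectangles with $0\le|I_s|\le K$ and $|J_s|=K$. As a function of the $N$ independent rows of the pattern, $\Phi$ satisfies the hypotheses of Talagrand's inequality. Also $\Phi\ge b$ when $Z>0$. With $\theta=\eta^2/(256C)$ we get
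\[
\PP\big(\Phi\le(1-\eta/4)b\big)\le e^{-\eta^2b/64+2C\theta b}=e^{-\eta^2b/128}.
\]
A set $I_s$ with fewer than $k$ rows falls short of $K$ by more than $\eta K/2$. So if $\Phi>(1-\eta/4)b$, at least $T/2$ rectangles of a maximizing sequence contain a $k\times k$ rectangle.
\end{proof}

\subsection{Spurious Local Minimizers for Guesses up to Nearly $np$}
With this preparation we can prove the main result.

\begin{theorem}\label{main}
Fix $\beta,\varepsilon\in(0,1)$, and let $p\le1/2$ and $np\to\infty$. Let $S$ and $S'$ be fixed sets of $\lceil\beta n\rceil$ rows and columns. With high probability there are $S_0\subset S$ and $S_0'\subset S'$, each omitting at most $n(np)^{-1/3}$ elements, with the following property. For every $M$ supported on $S_0\times S'_0$ with $P_\Omega(M)\neq0$, and every
\[
1\le g\le(1-\varepsilon)(1-\beta)np,
\]
the function $f$ has a local minimizer on $\Mg$ with value $\norm{P_\Omega(M)}^2$. From a nonempty open set of $X_0$, Algorithm~1 converges to a pair with $X^\star-Y^\star=P_\Omega(M)$ and $Y^\star=0$ on $S_0\times S_0'$.

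The sets $S_0,S'_0$ can be chosen independently of $\Omega\cap(S\times S')$. If $p\ge n^{-1/2+\delta}$ for a fixed $\delta\in(0,1/2)$, one can take $S_0=S$ and $S'_0=S'$.
\end{theorem}
\begin{proof}
We construct at least $(1-\varepsilon)(1-\beta)d$ rectangles that satisfy the hypotheses of Theorem~\ref{crit1} for $S_0,S_0'$. Every subfamily then satisfies them too, which gives all the stated values of $g$.

Take $a=3/2$ for the general assertion, and $a=(1+\delta)/(1/2+\delta)\in(1,2)$ for the last one. Put
\[
k=\Big\lceil\frac{a\log d}\lambda\Big\rceil,\qquad h=\lceil\log^2d\rceil,\qquad N=\Big\lfloor\frac{n-|S|}h\Big\rfloor,\qquad T=\Big\lfloor\frac{(1-\varepsilon/2)pN}h\Big\rfloor .
\]
Then $\frac12\log d\le kp\le3\log d$, $\log(Np)=(1-o(1))\log d$ and $Tk=o(N)$. Also
\begin{equation}\label{total}
h^2T=(1-\varepsilon/2-o(1))(1-\beta)d .
\end{equation}

\emph{Step 1: the rectangles.} Form $h$ disjoint groups of $N$ rows outside $S$, and $h$ disjoint groups of $N$ columns outside $S'$. They define $h^2$ blocks with independent patterns. Apply Lemma~\ref{pack} with a constant in $(a,2)$. With high probability each block contains $T$ disjoint empty $k\times k$ rectangles, and we condition on this event. In each block, independently, choose such a sequence of $T$ rectangles uniformly among those available.

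By symmetry, the column sets chosen in a block form a uniformly random sequence of $T$ disjoint $k$-subsets of their column group. Each column group thus carries $h$ independent sequences of this kind. They are independent of the pattern in the rows of $S$ and the columns of $S'$. The same statements hold for the row sets.

\emph{Step 2: Hall's condition.} Call a chosen rectangle $I\times J$ \emph{rich} for the row $i\in S$ if $|J\cap\Omega_i|\ge12$. Call it rich for the column $j\in S'$ if $|I\cap\Omega^j|\ge12$. A given rectangle fails to be rich for a given row or column with probability
\begin{equation}\label{poor}
\PP\big(\operatorname{Bin}(k,p)<12\big)\le12(2kp)^{12}e^{-\lambda k}\le d^{-a}\log^{13}d .
\end{equation}
We claim that, for fixed $i\in S$, the sets $J\cap\Omega_i$ of the rectangles that are rich for $i$ have distinct representatives, except with probability at most $d^{-9}$.

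The $h$ column groups are disjoint, so it suffices to prove a bound $O(d^{-10})$ for one group. Let $E$ be the part of $\Omega_i$ in that group. By the Chernoff bound we may fix $E$ with
\[
(1-\varepsilon/4)pN\le|E|\le2pN.
\]
The group carries $hT\le(1-\varepsilon/2)pN$ column sets. If Hall's condition fails, there are an integer $u$ with $12<u\le hT$, a set $Q\subset E$ of size $u$, and $u$ rich rectangles whose sets $J\cap E$ all lie in $Q$. Put $x=u/(pN)$. The number of choices of $Q$ and of $u$ rectangles is at most $(2e/x)^{2u}$.

For each choice we have two bounds on the probability. Both use the fact that columns are sampled without replacement within a block and independently in different blocks.
\begin{itemize}
\item At least $12u$ of the $ku$ sampled columns lie in $Q$. This has probability at most $\binom{ku}{12u}(u/N)^{12u}\le(kpx)^{12u}$.
\item All $ku$ sampled columns avoid $E\setminus Q$, which has at least $\varepsilon pN/4$ elements. This has probability at most $e^{-\varepsilon kpu/4}$.
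\end{itemize}

If $x\le(kp)^{-4}$, the first bound shows that this value of $u$ contributes at most $(4e^2x^7)^u\le x^{6u}$. That is at most $(pN)^{-3u}$ for $u\le\sqrt{pN}$, and at most $2^{-u}$ for larger $u$.

If $x>(kp)^{-4}$, the second bound gives a contribution of at most $\big(4e^2(kp)^8e^{-\varepsilon kp/4}\big)^u\le2^{-u}$. In this case $u>pN/(kp)^4\ge\sqrt{pN}$.

Since $pN=d^{1-o(1)}$, the sum over $u>12$ is $O(d^{-10})$. This proves the claim. The same claim holds for each column in $S'$.

\emph{Step 3: deletion.} For the general assertion, delete from $S$ and $S'$ each row or column for which the conclusion of the claim fails or some rectangle is not rich. There are at most $d$ rectangles. By (\ref{poor}), each row or column is deleted with probability at most $d^{-1/2}\log^{13}d+d^{-9}$. By Markov's inequality, with high probability at most $nd^{-1/3}$ are deleted. We have not looked at $\Omega\cap(S\times S')$.

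For the last assertion we have $d^{-a}\le n^{-1-\delta}$ and $nd^{-9}\to0$. So with high probability the conclusion of the claim holds for all of $S$ and $S'$. This time we delete each rectangle that fails to be rich for some row of $S$ or column of $S'$. A rectangle is deleted with probability at most $2n^{-\delta}\log^{13}n$. With high probability only a fraction $o(1)$ of them is lost.

In both cases (\ref{total}) shows that enough rectangles remain.
\end{proof}

A rank one matrix $\sigma uv^\top$, with unit vectors $u$ and $v$, has \emph{incoherence} $n\max\{\norm u_\infty^2,\norm v_\infty^2\}$. Let $g_\mu(\Omega)$ be the least $g\ge1$ such that $f$ has no spurious local minimizer on $\Mg$ for any rank one matrix $M$ of incoherence at most $\mu$.

\begin{corollary}\label{threshold}
Fix $\mu>1$ and $\varepsilon>0$, and let $p\le1/2$ and $np/\log n\to\infty$. With high probability,
\[
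\Big(1-\frac1\mu-\varepsilon\Big)np\le g_\mu(\Omega)\le(1+\varepsilon)np .
\]
In particular, $g_\mu(\Omega)/(np)\to1$ in probability if $\mu\to\infty$, however slowly.
\end{corollary}
\begin{proof}
By the Chernoff bound, $\Delta\le(1+\varepsilon)np$ with high probability, and Theorem~\ref{upper} gives the upper bound.

For the lower bound we may assume $\varepsilon<1-1/\mu$. Apply Theorem~\ref{main} with $\beta=1/\mu+\varepsilon/2$ and with $\varepsilon/2$ in place of $\varepsilon$. Let $M$ be the indicator matrix of $S_0\times S'_0$. Its incoherence is $n/\min\{|S_0|,|S'_0|\}\le\mu$ for large $n$. Since $S_0,S'_0$ are independent of $\Omega\cap(S\times S')$, we have $P_\Omega(M)\ne0$ with high probability.

The last assertion follows because $g_\mu$ is nondecreasing in $\mu$ and is at most $\Delta$.
\end{proof}

\subsection{Divergence for Matrices without Zero Entries}
We now turn to the second criterion. It applies to all rank one matrices outside a set of measure zero, including the all-ones matrix.

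\begin{theorem}\label{main2}
For each $\delta\in(0,1/2)$ there is $c_\delta>0$ such that, for $n^{-1/2+\delta}\le p\le1/2$, the following holds with high probability. For every rank one matrix $M$ without zero entries and every
\[
1\le g\le c_\delta\,\frac{np}{\log n},
\]
the function $f$ has a spurious valley in $\Mg$. From a nonempty open set of $X_0$, Algorithm~1 has $\norm{Y_k}\to\infty$ and $\inf_kf(Y_k)>0$. Moreover, all $Y_k$ have the sign opposite to $M$ throughout a fixed submatrix with at least $n/2$ rows and $n/2$ columns.
\end{theorem}
\begin{proof}
Let $k=\lceil(1+\delta)\log n/\lambda\rceil$. Then $e^{-\lambda k}\le n^{-1-\delta}$, and $k\le\sqrt n$ for large $n$. Lemma~\ref{pack} applies with $N=n$, because $(1+\delta)/(1/2+\delta)<2$. So with high probability there are $T=\lfloor cn/k\rfloor$ disjoint empty $k\times k$ rectangles, where we may take $c\le1/2$.

Order all sequences of $T$ disjoint $k\times k$ rectangles in advance, and select the first sequence $(I_s\times J_s)$ whose rectangles are all empty. Given only that a particular sequence is empty, the remaining positions are observed independently with probability $p$. The further condition that no earlier sequence is empty is an increasing event. By Harris's inequality, we may bound the probability of any decreasing event as if the remaining positions were still independent. We do so for two kinds of events.

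Call $s$ \emph{bad} if some row outside $I_s$ has no known entry in $J_s$, or some column outside $J_s$ has none in $I_s$. This has probability at most $2ne^{-\lambda k}\le2n^{-\delta}$.

Call a pair $s\ne t$ \emph{bad} if $\Omega[I_s,J_t]$ has a set of $u$ vertices, $2\le u\le k$, with no edge leaving it. A set with $v$ rows and $w$ columns, where $v+w=u$, has
\[
v(k-w)+w(k-v)\ge u(k-u/2)
\]
possible edges leaving it. So the pair is bad with probability at most
\[
\sum_{u=2}^k\Big(\frac{2ek}u\,e^{-\lambda(k-u/2)}\Big)^u .
\]
The logarithm of the expression in parentheses is convex in $u$. At $u=2$ and at $u=k$ the expression is at most $6n^{-(1+\delta)/2}$. Hence the sum is $O(n^{-1-\delta})$.

The expected number of bad indices and bad pairs is therefore $o(T)$. Delete the bad indices and one index from each bad pair. With high probability at least $T/2$ rectangles survive. For any two survivors $s\ne t$, the graph $\Omega[I_s,J_t]$ has no isolated vertex and no component with between $2$ and $k$ vertices. So it is connected.

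Given $g\le T/2-2$, choose $g$ survivors and number them $1,\dots,g$. Let $I_0$ and $J_0$ consist of all other rows and columns, so that $|I_0|,|J_0|\ge n/2$. For $1\le s\le g$, the graph $\Omega[I_s,J_0]$ contains the connected graph $\Omega[I_s,J_t]$ of an unused survivor $t$. Each column of $J_0$ also has a neighbor in $I_s$. Hence $\Omega[I_s,J_0]$ is connected, and likewise $\Omega[I_0,J_s]$. Two unused survivors provide a known entry in $I_0\times J_0$. Theorem~\ref{crit2} now applies, and $T/2-2\ge c_\delta np/\log n$ for a suitable $c_\delta>0$.
\end{proof}

\section{Remarks on the Choice of the Guessed Rank}
In the situation of Theorem~\ref{main}, the outcome $X^\star\neq Y^\star$ occurs for guesses of order $np$ although $M$ may have rank one. This outcome is therefore no evidence that the guess is too small. By (\ref{locmin}), the same points are also local minimizers of the factorized objective $f(AB^\top)$ with $A,B\in\R^{n\times g}$. Theorem~\ref{main2} shows that boundedness of the iterates, on which the results of \cite[\S2.2]{LV} rest, can fail even for the all-ones matrix.

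The failure in Theorem~\ref{crit2} persists under small noise. Run Algorithm~1 on data $M'$ with $\norm{P_\Omega(M'-M)}\le\zeta$, and keep the notation $f$ for the residual with respect to $M$. By Lemma~\ref{descent} applied to $M'$, we have $\sqrt{f(Y_k)}\le\sqrt{f(Y_0)}+2\zeta$, and the steps have length at most $2(\sqrt{f(Y_0)}+\zeta)$. Suppose that $Y_0\in\mathcal V$ and $f(Y_0)<f_*(1+\gamma_0/2)$. If $\zeta$ is small enough, depending on $M$ and $\Omega$, then (\ref{nojump}) still keeps all iterates in $\mathcal V$.

Our lower bounds use initial guesses of large norm. They make no claim about the particular choice $X_0=P_\Omega(M)$. Also, Theorem~\ref{upper} excludes spurious local minimizers and valleys, but it is not a convergence theorem for Algorithm~1.

Finally, let $p\ge n^{-1/2+\delta}$ and let $M$ be a rank one matrix without zero entries. Theorems~\ref{upper} and~\ref{main2} show that the largest guess with a spurious valley lies between $c_\delta np/\log n$ and $(1+o(1))np$. We leave open the problem of closing this logarithmic gap.

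\end{document}
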